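# A Short Proof of Dynamical Separability for LLM Token Generation

Claude

*Autonomous unpublished manuscript*

## Abstract

Akrout and Wilson (2026) analyze a classifier that labels a large language model (LLM) response by comparing the prediction residuals of two linear dynamical systems (DSs). Their main theorem bounds the misclassification probability for $L$ tokens in terms of an unspecified constant $C_1$. We show that the printed bound is false if $C_1$ is independent of $L$: in general, $C_1$ must grow at least linearly. We then prove the bound with an explicit $C_1$ of this order, for the same score, centering and denominator, and for every length and every threshold below the mean. The proof combines one Gaussian coupling with Ptolemy's inequality. It needs no blocking, Hanson–Wright inequality or high-probability events. Exponential decay of the error in $L$, the conclusion that the theorem was meant to deliver, follows.

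## 1 Introduction

Deciding which of two DSs produced a trajectory is a basic task in system identification. It has recently been used to detect hallucinated and unsafe LLM responses from their token embeddings (Wilson & Akrout, 2026; Akrout et al., 2026). The central guarantee for this method is the dynamical separability theorem, Result 2 of Akrout & Wilson (2026), a paper we abbreviate as AW. We consider three questions about it:

*i) Does the bound hold as printed?* Its exponent multiplies $L-1$ by a squared gap that is itself of order $L$.

*ii) How little is needed to prove the correct bound?* The original argument estimates several dependent sums separately and then passes to a ratio.

*iii) Where does the factor $L-1$ belong?* Such a factor is natural for a time average, which the score is not.

Our answers are as follows.

- **Result 1 (Limitation of the printed bound):** No constant independent of $L$ works, even for one fixed scalar system. That reading of the theorem therefore cannot be proved.
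- **Result 2 (Dynamical separability):** The inequality of AW holds with an explicit $C_1$ proportional to $L-1$. On the examples of Result 1(a) and (b), this constant is optimal up to an absolute factor. The proof, in Appendix B, is our main contribution.
- **Result 3 (Squared-score separability):** For the time-averaged difference of squared residuals, the same coupling gives the printed form of the bound at nonnegative thresholds, with a constant independent of $L$.

*Notation:* Vectors and matrices are bold. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\rho(\cdot)$ for the spectral radius. Throughout, $n=L-1\ge1$.

## 2 Prior work

**Distinguishability of dynamical systems.** The closest work is AW, whose model, parameters and residual decomposition we adopt. Their argument applies the Hanson–Wright inequality (Rudelson & Vershynin, 2013) to nearly independent blocks. It adds a conditional Gaussian bound, a mixing bound and a sub-exponential bound for a random denominator. We know of no other proof of their theorem. Chatzikiriakos & Iannelli (2024) treat the related problem of selecting a linear system from a finite set, using the block martingale small-ball method of Simchowitz et al. (2018).

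**Concentration by coupling.** Proving concentration by transporting a measure onto the bad event is an idea of Marton (1986), and the Gaussian coupling is due to Talagrand (1996). The method is known to allow a random Lipschitz coefficient; see Bobkov & Götze (1999), Boucheron et al. (2013, Chapter 8) and Riedel (2017). Transport inequalities were applied to DSs by Djellout et al. (2004) and Naeem & Pajic (2022). What we add is a pointwise estimate for the residual score that recovers the denominator of AW. It is a consequence of Ptolemy's inequality, related in spirit to the quadruple inequalities of Schötz (2023).

## 3 Problem setup and outline

### 3.1 Residual-based classification

We observe lifted embeddings $\mathbf z_1,\dots,\mathbf z_L\in\mathbb R^{d+\gamma}$. Their observable parts are $\mathbf y_k=\mathbf P\mathbf z_k$, where $\mathbf P=[\mathbf I_d\;\;\mathbf 0]$. Matrices $\mathbf A_c$ and $\mathbf A_h$ model correct and hallucinated responses. Set

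$$
S_i=\sum_{k=1}^{n}\|\mathbf y_{k+1}-\mathbf P\mathbf A_i\mathbf z_k\|^2\quad(i\in\{c,h\}),\qquad \Delta\mathcal E=\sqrt{S_h}-\sqrt{S_c}.
$$

A response is labeled hallucinated when the score $\Delta\mathcal E$ falls below a threshold $\eta$.

### 3.2 The hypothesis test

Under hypothesis $\mathcal H_i$, the trajectory obeys $\mathbf z_{k+1}=\mathbf A_i\mathbf z_k+\boldsymbol\xi_k$.

**Assumption 1 (Stability).** $\rho(\mathbf A_c)<1$ and $\rho(\mathbf A_h)<1$.

**Assumption 2 (Gaussian noise).** Under $\mathcal H_i$, the $\boldsymbol\xi_k$ are i.i.d. $\mathcal N(\mathbf m_i,\boldsymbol\Sigma_i)$ with $\boldsymbol\Sigma_i$ positive definite.

As in AW, the trajectory is stationary. That is, $\mathbf z_1\sim\mathcal N(\boldsymbol\mu_i,\mathbf G_i)$ is independent of the noise, where $\boldsymbol\mu_i=(\mathbf I-\mathbf A_i)^{-1}\mathbf m_i$ and $\mathbf G_i=\mathbf A_i\mathbf G_i\mathbf A_i^\top+\boldsymbol\Sigma_i$. Probabilities and expectations refer to $\mathcal H_c$ unless stated otherwise, and $\mu_L=\mathbb E[\Delta\mathcal E]$.

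### 3.3 Outline

Section 4 reduces the dynamics to two Gaussian vectors. Section 5 shows how large $C_1$ must be, and Section 6 gives the bound with such a constant. Section 7 treats the squared score. Result 2 relies only on Section 4 and the classical Lemma 1.

## 4 The dynamical discriminability and the memory factor

Let $\boldsymbol\Delta=\mathbf A_c-\mathbf A_h$.

**Definition 1 (Parameters of AW).** The dynamical discriminability, the mean-bias interaction and their sum are

$$
\delta^2=\mathbb E\|\mathbf P\boldsymbol\Delta\mathbf z_k\|^2,\qquad \beta_c=2\,\mathbf m_c^\top\mathbf P^\top\mathbf P\boldsymbol\Delta\boldsymbol\mu_c,\qquad g=\delta^2+\beta_c.
$$

We also write

$$
\sigma^2=\|\mathbf P\boldsymbol\Sigma_c\mathbf P^\top\|,\qquad R=\|\mathbf P\boldsymbol\Delta\|,\qquad \lambda=\|\mathbf G_c\|,\qquad P_m=\|\mathbf P\mathbf m_c\|^2.
$$

**Definition 2 (Memory factor and residual energies).** Set

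$$
\tau=1+2\sum_{j\ge1}\|\mathbf A_c^j\|,\qquad \kappa^2=\tau R^2\lambda,\qquad s_c^2=\operatorname{tr}(\mathbf P\boldsymbol\Sigma_c\mathbf P^\top)+P_m,\qquad s_h^2=s_c^2+g.
$$

Stability makes $\tau$ finite, and $s_c^2\ge\sigma^2+P_m$.

Stack the noise and the model mismatch into $\mathbf u=(\mathbf P\boldsymbol\xi_k)_{k\le n}$ and $\mathbf v=(\mathbf P\boldsymbol\Delta\mathbf z_k)_{k\le n}$. The residuals of the two models are $\mathbf u$ and $\mathbf u+\mathbf v$, so

$$
\Delta\mathcal E=f(\mathbf u,\mathbf v),\qquad f(\mathbf u,\mathbf v)=\|\mathbf u+\mathbf v\|-\|\mathbf u\|.
$$

By stationarity and the independence of $\boldsymbol\xi_k$ and $\mathbf z_k$,

$$
\mathbb E\|\mathbf u\|^2=ns_c^2,\qquad \mathbb E\|\mathbf v\|^2=n\delta^2,\qquad \mathbb E\|\mathbf u+\mathbf v\|^2=ns_h^2. \tag{1}
$$

Standardizing $\mathbf z_1,\boldsymbol\xi_1,\dots,\boldsymbol\xi_n$ produces a single standard Gaussian vector $\mathbf x$ with

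$$
\mathbf u=\bar{\mathbf u}+\mathbf U\mathbf x,\qquad \mathbf v=\bar{\mathbf v}+\mathbf V\mathbf x,\qquad \|\mathbf U\|=\sigma,\qquad\|\mathbf V\|\le\kappa. \tag{2}
$$

Indeed, $\mathbf U\mathbf U^\top$ is block diagonal with blocks $\mathbf P\boldsymbol\Sigma_c\mathbf P^\top$. Also, $\operatorname{Cov}(\mathbf z_{k+j},\mathbf z_k)=\mathbf A_c^j\mathbf G_c$ for $j\ge0$. The block diagonals of $\mathbf V\mathbf V^\top$ at offsets $\pm j$ therefore have norm at most $R^2\lambda\|\mathbf A_c^j\|$, and summing them gives $\|\mathbf V\|^2\le\kappa^2$.

## 5 Limitation of the printed bound

Under Assumptions 1 and 2 and $g>0$, AW state that $\mu_L>0$ and that, for a constant $C_1>0$ and every $\eta<\mu_L$,

$$
\mathbb P(\Delta\mathcal E<\eta)\le2\exp\!\left(-\frac{(L-1)(\mu_L-\eta)^2}{C_1D}\right),\qquad D=\sigma^2(\delta^2+|\beta_c|)+\sigma^2R^2\lambda+P_mR^2\lambda. \tag{3}
$$

**Result 1 (Limitation of the printed bound).** *Each of the following occurs under Assumptions 1 and 2 with $g>0$.*

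*(a) For a fixed scalar system with $\tau=1$ and $P_m=0$, inequality (3) at $\eta=0$ forces $C_1\ge(L-1)/(100\sigma^2)$ for all large $L$.*

*(b) For any prescribed $\tau\ge1$ and all large $L$, there is a system with that memory factor for which (3) forces $C_1\ge\tau(L-1)/(\sigma^2+P_m)$.*

*(c) There is a system with $\mu_2<0$.*

*Proof.* See Appendix A. ∎

The extra factor $L-1$ enters in the last display of Appendix B of AW. The score has fluctuations of order one, as their Appendix C also finds, whereas (3) with a fixed $C_1$ would require a lower tail of width $L^{-1/2}$. Part (c) shows that positivity of $\mu_L$ needs a condition on $L$, which Corollary 1 supplies.

## 6 Exponential separability via a Gaussian coupling

**Result 2 (Dynamical separability).** *Let Assumptions 1 and 2 hold, and suppose $\mathbf P\boldsymbol\Delta\ne\mathbf 0$, as is the case whenever $\delta^2+\beta_c>0$. For every $L\ge2$ and every $\eta<\mu_L$,*

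$$
\mathbb P(\Delta\mathcal E\le\eta\mid\mathcal H_c)\le2\exp\!\left(-\frac{(\mu_L-\eta)^2}{2K^2}\right),\qquad K=\kappa+\frac{6\sigma\delta}{s_c}. \tag{4}
$$

*In particular, (3) holds with*

$$
C_1=\frac{74\,\tau\,(L-1)}{\sigma^2+P_m}. \tag{5}
$$

*With the labels $c$ and $h$ exchanged in the parameters, the same bounds hold for $\mathbb P(\Delta\mathcal E\ge\eta\mid\mathcal H_h)$ whenever $\eta>\mathbb E[\Delta\mathcal E\mid\mathcal H_h]$, with this mean in place of $\mu_L$.*

*Proof.* See Appendix B. ∎

The constant (5) involves neither $\mathbf A_h$ nor the dimension. The dependence on the operator difference is thus carried entirely by the denominator $D$ of AW.

The proof moves a typical trajectory into the error event and bounds how far the score can drop. The cost of the move is controlled by the following classical fact. It is Talagrand's (1996) transport inequality applied to a conditioned Gaussian measure.

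**Lemma 1 (Gaussian coupling).** *Let $\mathbf x$ be standard Gaussian in $\mathbb R^N$, and let $\mathcal F$ be a closed set with $p=\mathbb P(\mathbf x\in\mathcal F)>0$. There is a coupling $(\mathbf x,\mathbf x')$ with $\mathbf x'\in\mathcal F$ almost surely and $\mathbb E\|\mathbf x-\mathbf x'\|^2\le2\log(1/p)$.*

*Proof.* The standard argument is recalled in Appendix E. ∎

The exponent in (4) grows with $L$ because the mean gap does.

**Corollary 1 (Convergence rate and sequence length).** *Under Assumptions 1 and 2, suppose $g>0$ and $L-1\ge8(\sigma+\kappa)^2/g$. Then $\mu_L\ge g\sqrt{L-1}/(4s_h)>0$, and every $\eta\le\mu_L/2$ satisfies*

$$
\mathbb P(\Delta\mathcal E\le\eta)\le2\exp\!\left(-\frac{(L-1)(\delta^2+\beta_c)^2}{128\,s_h^2K^2}\right).
$$

*The error is therefore at most $\epsilon$ once, in addition, $L-1\ge128\,s_h^2K^2g^{-2}\log(2/\epsilon)$.*

*Proof.* See Appendix C. ∎

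## 7 Separability of the squared score

The time average $Q=(S_h-S_c)/(L-1)$ has mean exactly $g$ and has the same sign as $\Delta\mathcal E$. The factor $L-1$ in (3) is correct for this statistic.

**Result 3 (Squared-score separability).** *Under Assumptions 1 and 2, for every $L\ge2$ and $0\le\eta<g$,*

$$
\mathbb P(Q\le\eta)\le\exp\!\left(-\frac{(L-1)(g-\eta)^2}{C_1'D}\right),\qquad C_1'=68\,\tau\left(1+\frac{g}{\sigma^2+P_m}\right).
$$

*In particular, if $g>0$, then $\mathbb P(\Delta\mathcal E\le0)\le\exp\!\big(-(L-1)g^2/(C_1'D)\big)$.*

*Proof.* See Appendix D. ∎

At the zero threshold, the original classifier thus has an exponential error bound with no minimum length and no explicit dimension factor.

## 8 Conclusion

The separability bound of AW needs a constant that grows linearly in the sequence length. With that correction, it follows from one coupling and one Euclidean inequality. The dynamics enter only through second moments and two operator norms. The practical conclusion of AW stands: $\mathcal O(\log(1/\epsilon))$ tokens suffice for error probability $\epsilon$.

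**Limitations and future directions:** We keep the stationary linear Gaussian model with known operators. We do not address the results of AW on marginal distributions, the separability factor or cross-embedding transfer. Extending the argument to other noise laws that satisfy a quadratic transport inequality is a natural next step.

## Appendices

### Appendix A: Proof of the limitation result

**(a)** Take $d=1$, $\gamma=0$, $A_c=0$, $A_h=1/2$, $m_c=0$ and $\Sigma_c=\sigma^2$. The $z_k$ are i.i.d. $\mathcal N(0,\sigma^2)$, with $g=\sigma^2/4$ and $D=\sigma^4/2$.

By the law of large numbers, $\Delta\mathcal E/\sqrt n\to\sigma(\sqrt5/2-1)$. This sequence is bounded in mean square because $|\Delta\mathcal E|\le\|\mathbf v\|$. Hence $\mu_L/\sqrt n$ has the same limit, and $\eta=0$ is admissible for large $L$.

If every $z_k$ lies in $[\sigma,2\sigma]$, then $0\le z_{k+1}-z_k/2<z_{k+1}$ for all $k$, so $\Delta\mathcal E<0$. Each $z_k$ lies in that interval with probability $0.1359\ldots>1/8$. Thus $\mathbb P(\Delta\mathcal E<0)\ge8^{-L}$, and (3) forces

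$$
C_1\ge\frac{2n\mu_L^2}{\sigma^4(3L+1)\log2}=(c_0+o(1))\frac n{\sigma^2},\qquad c_0=\frac{2(\sqrt5/2-1)^2}{3\log 2}>0.013.
$$

**(b)** Choose $a\in[0,1)$ with $\tau=(1+a)/(1-a)$. Take $d=\gamma=1$ and

$$
\mathbf A_c=\begin{pmatrix}0&0\\0&a\end{pmatrix},\quad \mathbf A_h=\begin{pmatrix}0&-1\\0&a\end{pmatrix},\quad \mathbf m_c=\begin{pmatrix}m\\0\end{pmatrix},\quad \boldsymbol\Sigma_c=\begin{pmatrix}1&0\\0&1-a^2\end{pmatrix}.
$$

Then $g=\sigma=R=\lambda=1$, $P_m=m^2$ and $D=2+m^2$. The entries of $\mathbf v$ are centered, with $\mathbb E[v_jv_k]=a^{|j-k|}$.

Fix $n$ and let $m\to\infty$. Then $\Delta\mathcal E\to n^{-1/2}\sum_kv_k$ pointwise, and $\mu_L\to0$ by domination with $\|\mathbf v\|$. The limit has law $\mathcal N(0,\tau_n)$, where $\tau_n=n^{-1}\sum_{j,k\le n}a^{|j-k|}$.

Suppose (3) held with $C_1<\tau n/(1+m^2)$ for arbitrarily large $m$. Taking $\eta=-t$ and passing to the limit would give

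$$
\mathbb P\big(\mathcal N(0,\tau_n)<-t\big)\le2e^{-t^2/\tau}\qquad\text{for all }t>0.
$$

Letting $t\to\infty$ yields $2\tau_n\le\tau$. This fails for large $n$, since $\tau_n\to\tau$.

**(c)** Take $d=\gamma=1$, $\mathbf A_c=\mathbf 0$, $\mathbf A_h=\left(\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right)$, $\mathbf m_c=(3,3)^\top$ and $\boldsymbol\Sigma_c=\operatorname{diag}(1,10)$. For $L=2$, we have $u\sim\mathcal N(3,1)$ and $u+v\sim\mathcal N(0,11)$. Hence $g=11-10>0$, while $\mu_2\le\sqrt{22/\pi}-3<0$. ∎

### Appendix B: Proof of dynamical separability

**Two elementary inequalities.** For any vectors $\mathbf u,\mathbf v,\mathbf u',\mathbf v'$ and any $b>0$,

$$
f(\mathbf u,\mathbf v)-f(\mathbf u',\mathbf v')\le\|\mathbf v-\mathbf v'\|+\frac{2\|\mathbf v\|}{b}\Big(\|\mathbf u-\mathbf u'\|+\big|b-\|\mathbf u\|\big|\Big). \tag{6}
$$

Ptolemy's inequality states that, for four points of a Euclidean space, each product of two opposite distances is at most the sum of the other two such products. For the points $\mathbf 0,-\mathbf v,\mathbf u,\mathbf u'$, it gives

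$$
\|\mathbf u'\|\,\|\mathbf u+\mathbf v\|-\|\mathbf u\|\,\|\mathbf u'+\mathbf v\|\le\|\mathbf v\|\,\|\mathbf u-\mathbf u'\|.
$$

Put $J=f(\mathbf u,\mathbf v)-f(\mathbf u',\mathbf v)$. Since $|f(\cdot,\mathbf v)|\le\|\mathbf v\|$, we have $|J|\le2\|\mathbf v\|$ and

$$
\|\mathbf u\|J=\Big(\|\mathbf u'\|\,\|\mathbf u+\mathbf v\|-\|\mathbf u\|\,\|\mathbf u'+\mathbf v\|\Big)+f(\mathbf u,\mathbf v)\big(\|\mathbf u\|-\|\mathbf u'\|\big)\le2\|\mathbf v\|\,\|\mathbf u-\mathbf u'\|.
$$

Now (6) follows from $bJ=\|\mathbf u\|J+(b-\|\mathbf u\|)J$ and $f(\mathbf u',\mathbf v)-f(\mathbf u',\mathbf v')\le\|\mathbf v-\mathbf v'\|$.

Next, let $\mathbf w\sim\mathcal N(\mathbf a,\mathbf C)$ and $b^2=\mathbb E\|\mathbf w\|^2=\operatorname{tr}\mathbf C+\|\mathbf a\|^2>0$. Since $|t-b|\le|t^2-b^2|/b$ for $t\ge0$,

$$
\mathbb E\big(\|\mathbf w\|-b\big)^2\le\frac{\operatorname{Var}\|\mathbf w\|^2}{b^2}=\frac{2\operatorname{tr}(\mathbf C^2)+4\,\mathbf a^\top\mathbf C\mathbf a}{b^2}\le4\|\mathbf C\|. \tag{7}
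$$

**The tail bound.** Let $p=\mathbb P(\Delta\mathcal E\le\eta)$, which we may assume positive, and put $W=\sqrt{2\log(2/p)}>1$. Apply Lemma 1 to the closed set $\{\mathbf x:\Delta\mathcal E\le\eta\}$, and let $\mathbf u',\mathbf v'$ be the images of $\mathbf x'$ under (2). Then

$$
f(\mathbf u',\mathbf v')\le\eta,\qquad \mathbb E\|\mathbf u-\mathbf u'\|^2\le\sigma^2W^2,\qquad \mathbb E\|\mathbf v-\mathbf v'\|^2\le\kappa^2W^2.
$$

Take expectations in (6) with $b=s_c\sqrt n$. By the Cauchy–Schwarz inequality, (1), and (7) applied to $\mathbf u$,

$$
\mu_L-\eta\le\kappa W+\frac{2\delta}{s_c}\,(\sigma W+2\sigma)\le KW.
$$

Solving for $p$ gives (4).

**The constant.** By the Cauchy–Schwarz inequality, $\tau\ge1$ and $s_c^2\ge\sigma^2+P_m$,

$$
2K^2\le74\left(\tau R^2\lambda+\frac{\sigma^2\delta^2}{s_c^2}\right)\le\frac{74\,\tau D}{\sigma^2+P_m}.
$$

This gives (3) with the constant (5). Exchanging $c$ and $h$ turns $\Delta\mathcal E$ into $-\Delta\mathcal E$, which gives the statement under $\mathcal H_h$. ∎

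*Remark.* The triangle inequality alone shows that $\Delta\mathcal E$ is $(\kappa+2\sigma)$-Lipschitz in $\mathbf x$. Lemma 1 then gives (4) at once with $\kappa+2\sigma$ in place of $K$, which suffices if $C_1/(L-1)$ may depend arbitrarily on the two systems. Inequalities (6) and (7) make $K$ shrink with $\boldsymbol\Delta$, and so recover the denominator $D$.

### Appendix C: Proof of Corollary 1

Apply (7) to $\mathbf w=\mathbf u+\mathbf v$, for which $b=s_h\sqrt n$ and $\|\mathbf C\|\le(\sigma+\kappa)^2$. This gives

$$
b-\mathbb E\|\mathbf w\|=\frac{\mathbb E(\|\mathbf w\|-b)^2}{2b}\le\frac{2(\sigma+\kappa)^2}{s_h\sqrt n}.
$$

Also, $\mathbb E\|\mathbf u\|\le s_c\sqrt n$ and $s_h-s_c=g/(s_h+s_c)\ge g/(2s_h)$. For $n\ge8(\sigma+\kappa)^2/g$, we conclude that

$$
\mu_L\ge\frac{g\sqrt n}{2s_h}-\frac{2(\sigma+\kappa)^2}{s_h\sqrt n}\ge\frac{g\sqrt n}{4s_h}.
$$

Substituting $\mu_L-\eta\ge\mu_L/2$ in (4) completes the proof. ∎

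### Appendix D: Proof of squared-score separability

By (2), $nQ=\|\mathbf u+\mathbf v\|^2-\|\mathbf u\|^2$ is quadratic in $\mathbf x$. For any increment $\mathbf h$,

$$
nQ(\mathbf x+\mathbf h)-nQ(\mathbf x)=2\,\mathbf q^\top\mathbf h+\|(\mathbf U+\mathbf V)\mathbf h\|^2-\|\mathbf U\mathbf h\|^2\ge-2\|\mathbf q\|\,\|\mathbf h\|-\sigma^2\|\mathbf h\|^2, \tag{8}
$$

where $\mathbf q=\mathbf V^\top(\bar{\mathbf u}+\mathbf v)+\mathbf V^\top\mathbf U\mathbf x+\mathbf U^\top\mathbf v$. We have

$$
\mathbb E\|\bar{\mathbf u}+\mathbf v\|^2=n(g+P_m),\qquad \mathbb E\|\mathbf V^\top\mathbf U\mathbf x\|^2\le\sigma^2\|\mathbf V\|_F^2\le n\sigma^2\delta^2,\qquad \mathbb E\|\mathbf U^\top\mathbf v\|^2\le n\sigma^2\delta^2.
$$

Hence $\mathbb E\|\mathbf q\|^2\le nB^2$, where $B=\kappa\sqrt{g+P_m}+2\sigma\delta$.

Let $t=g-\eta\in(0,g]$. Assume that $p=\mathbb P(Q\le\eta)$ is positive, and put $w=\sqrt{2\log(1/p)}$. Apply Lemma 1 to $\{Q\le\eta\}$ and take expectations in (8) with $\mathbf h=\mathbf x'-\mathbf x$:

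$$
nt\le2\sqrt n\,Bw+\sigma^2w^2\le\frac{nt}2+\left(\frac{2B^2}{t}+\sigma^2\right)w^2.
$$

Thus $\log(1/p)\ge nt^2/(8B^2+4\sigma^2t)$. Finally,

$$
8B^2+4\sigma^2t\le16\kappa^2(g+P_m)+64\sigma^2\delta^2+4\sigma^2g\le68\,\tau\,(D+R^2\lambda g)\le C_1'D,
$$

where the last step uses $D\ge(\sigma^2+P_m)R^2\lambda$. ∎

### Appendix E: The standard proof of Lemma 1

This is Talagrand's monotone rearrangement argument, included for completeness. Let $\varphi$ be the standard Gaussian density. For $j\ge1$, set

$$
\psi_j=\max\{1/j,\;1-j\operatorname{dist}(\cdot,\mathcal F)\},\qquad r=\psi_j/\mathbb E\psi_j(\mathbf x)\le1/p.
$$

Let $T$ be the Knothe–Rosenblatt map from $\varphi$ to $r\varphi$, which matches conditional quantiles one coordinate at a time. The conditional densities are positive and continuous. Hence each $T_i$ is increasing and continuously differentiable in $x_i$, and $r(T)\,\varphi(T)\prod_i\partial_iT_i=\varphi$. Taking logarithms and using $\log t\le t-1$ gives

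$$
\log\frac1p\ge\log r(T(\mathbf x))\ge\frac12\|T(\mathbf x)-\mathbf x\|^2+\sum_i\Big[x_i(T_i-x_i)-(\partial_iT_i-1)\Big].
$$

Each bracket has mean zero by Gaussian integration by parts, which applies because $T_i$ is square integrable and monotone in $x_i$. Therefore $\mathbb E\|T(\mathbf x)-\mathbf x\|^2\le2\log(1/p)$.

As $j\to\infty$, the law of $T(\mathbf x)$ converges to that of $\mathbf x$ conditioned on $\mathcal F$. The pairs $(\mathbf x,T(\mathbf x))$ are therefore tight. By lower semicontinuity of the quadratic cost, any weak limit point is the required coupling. ∎
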